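# A short proof of the strong duality criterion for infinite staircase linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study staircase linear programs with countably many variables and constraints. Romeijn and Smith showed that, if a certain boundary term is asymptotically nonnegative for all feasible pairs, then a feasible pair is optimal with equal values exactly when it satisfies complementary slackness and transversality. We prove this theorem under the same hypothesis, with no auxiliary lemmas, by observing that the duality gap remaining after period $k$ is nonincreasing in $k$. The same computation shows that the Lagrangean of such a pair bounds the optimal value function from below at every right hand side for which the boundary hypothesis also holds. An example shows that this qualification, which is missing from the statement in their report, cannot be dropped.

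## 1 Introduction

This note concerns the linear program

$$\min\ C(x)=\sum_{i=1}^{\infty} c_i'x_i \tag{P}$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i,\qquad x_i\ge 0\qquad (i=1,2,\ldots),\qquad x\in\mathsf X,$$

together with the dual program

$$\max\ B(y)=\sum_{i=1}^{\infty} b_i'y_i \tag{D}$$

subject to

$$A_{ii}'y_i+A_{i+1,i}'y_{i+1}\le c_i,\qquad y_i\ge 0\qquad (i=1,2,\ldots),\qquad y\in\mathsf Y.$$

Here $c_i,x_i\in\mathbb R^{n_i}$, $b_i,y_i\in\mathbb R^{m_i}$ and $A_{ij}\in\mathbb R^{m_i\times n_j}$. A prime denotes transposition, and $A_{10}=0$, $x_0=0$. The spaces $\mathsf X$ and $\mathsf Y$ consist of the sequences for which the respective objective series converges to a finite sum. The convergence need not be absolute.

Even weak duality can fail for infinite programs (Grinold and Hopkins [2]). Romeijn, Smith, and Bean [7] obtained strong duality for bounded variables and asymptotically vanishing prices. Romeijn and Smith [6] allowed unbounded variables. Their main result (theorem 3.7 there) characterizes strong duality, under assumption 3.1 below, by feasibility, complementary slackness and transversality. Their proof starts from an inequality between upper limits (lemma 3.2) and deduces weak duality (theorem 3.3). It then returns to the proof of that inequality to establish a three-way equivalence (lemma 3.5), specializes this (corollary 3.6), and treats the two directions of the theorem separately. All our references to [6] are to the text and numbering of the 1997 report.

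Later treatments known to us work under other hypotheses. Ghate [1] chooses sequence spaces in which the order of a double summation may be reversed, which makes weak duality and complementary slackness immediate. Assumption 3.1 does not permit that reversal (see remark 3 in section 3). Rademacher, Toriello, and Vielma [5] treat packing and covering problems, and Lahiri [3] gives sufficient conditions for problems with one control variable per period.

Our proof obtains weak duality and both directions of the criterion at once, from a single monotone sequence. Its ingredients are classical. The identity behind it is the one-period form of the textbook formula for the duality gap in terms of slacks, and the same algebra underlies lemma 3.2 of [6]. Summing one-period price inequalities up to a boundary term is standard in optimal growth theory (see Mitra [4]), and the link between prices and continuation problems is central in Weitzman [8]. Our contribution is the arrangement: we put the boundary term and the tails of both objectives into one quantity *before* taking a limit. That quantity is monotone, so there are no upper and lower limits to compare, and the case of equality needs no separate argument.

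Section 3 contains this proof. Section 4 proves a corrected form of the shadow price theorem of [6], and section 5 checks the hypotheses for production planning.

## 2 Preliminaries

We write $X$ and $Y$ for the feasible regions of (P) and (D). The primal slack, dual slack and boundary term of a pair $(x,y)$ are

$$
\begin{aligned}
r_k&=A_{k,k-1}x_{k-1}+A_{kk}x_k-b_k &&(k\ge1),\\
s_k&=c_k-A_{kk}'y_k-A_{k+1,k}'y_{k+1} &&(k\ge1),\\
t_k&=y_{k+1}'A_{k+1,k}x_k &&(k\ge0).
\end{aligned}
$$

In particular $t_0=0$. We write $t_k(x,y)$ when the pair needs to be named. A feasible pair satisfies *complementary slackness* if $r_k'y_k=s_k'x_k=0$ for all $k\ge 1$. It satisfies *transversality* if $\liminf_{k\to\infty}t_k=0$.

## 3 The duality criterion

The only hypothesis is that of [6].

**Assumption 3.1** *Every pair $(x,y)\in X\times Y$ has $\liminf_{k\to\infty}t_k(x,y)\ge0$.*

**Theorem 3.2 (Weak and strong duality; [6], theorems 3.3 and 3.7)** *Suppose that assumption 3.1 holds. Then $B(y)\le C(x)$ for all $x\in X$ and $y\in Y$. Moreover, for $x^*\in\mathsf X$ and $y^*\in\mathsf Y$, the following are equivalent:*

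*(i) the pair $(x^*,y^*)$ is feasible and satisfies complementary slackness and transversality;*

*(ii) $x^*$ is optimal for (P), $y^*$ is optimal for (D), and $C(x^*)=B(y^*)$.*

**Proof:** Let $(x,y)$ be any feasible pair. When $r_k'y_k+s_k'x_k$ is expanded, the two terms $\pm y_k'A_{kk}x_k$ cancel, leaving

$$r_k'y_k+s_k'x_k=c_k'x_k-b_k'y_k+t_{k-1}-t_k. \tag{1}$$

Define the *remaining gap*

$$g_k=t_k+\sum_{i>k}(c_i'x_i-b_i'y_i)\qquad(k\ge0).$$

The right side of (1) is $g_{k-1}-g_k$, and both terms on the left are nonnegative by feasibility. So $g_k$ is nonincreasing. Also $g_k-t_k\to0$, since it is the tail of a convergent series. Hence

$$C(x)-B(y)=g_0\ \ge\ g_1\ \ge\ g_2\ \ge\ \cdots\ \ge\ \lim_{k\to\infty}g_k=\lim_{k\to\infty}t_k\ \ge\ 0, \tag{2}$$

where the last inequality is assumption 3.1. This proves weak duality.

By (2), $C(x)=B(y)$ if and only if the sequence $g_k$ is constant and has limit zero. By (1), it is constant exactly when complementary slackness holds. By (2), its limit is zero exactly when transversality holds. Thus (i) is equivalent to feasibility with equal values, and by weak duality this is equivalent to (ii). □

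**Remarks:**

1. The number $g_k$ is itself a duality gap. Once $x_1,\ldots,x_k$ are fixed, the later periods form a program of type (P) with right hand side $(b_{k+1}-A_{k+1,k}x_k,\ b_{k+2},\ldots)$. The tails of $x$ and $y$ are feasible for this program and its dual, and their values differ by $g_k$.

2. Only the last inequality in (2) uses assumption 3.1. So for every feasible pair, $\lim t_k$ exists in $[-\infty,\infty)$ and is at most $C(x)-B(y)$, with equality exactly under complementary slackness. This recovers lemmas 3.2 and 3.5 and corollary 3.6 of [6], as well as the remark there that (i) implies (ii) whenever weak duality holds. It also shows that replacing $\liminf$ by $\limsup$ in assumption 3.1, offered in [6] as a relaxation, gives an equivalent assumption.

3. Assumption 3.1 allows a positive limit. Minimize $2x_1$ over nonnegative scalars subject to $x_1\ge1$ and $x_{i-1}-x_i\ge0$ for $i\ge2$. The assumption holds because $t_k=y_{k+1}x_k\ge0$. The pair $x=y=(1,1,\ldots)$ is feasible with all slacks zero, yet $g_k=1$ for every $k$. The double series $\sum_{i,j}y_i'A_{ij}x_j$ sums to $1$ by rows and to $2$ by columns.

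## 4 Shadow prices

For a right hand side $z$, let $X_z$ be the feasible region of (P) with $z$ in place of $b$. The optimal value function is $v(z)=\inf\{C(x):x\in X_z\}$, with $\inf\emptyset=+\infty$. For $x\in\mathsf X$, the Lagrangean is

$$L(x,y;z)=C(x)-\sum_{i=1}^{\infty}y_i'(A_{i,i-1}x_{i-1}+A_{ii}x_i-z_i),$$

defined whenever the partial sums have a limit in $[-\infty,+\infty]$.

**Theorem 4.1 (Linear support)** *Suppose that assumption 3.1 holds and that $(x^*,y^*)$ satisfies the equivalent conditions of theorem 3.2. Then $L(x^*,y^*;b)=v(b)$. Furthermore, $L(x^*,y^*;z)\le v(z)$ for every $z$ such that the left side is defined and*

$$\limsup_{k\to\infty}t_k(x,y^*)\ge0\qquad\text{for all }x\in X_z. \tag{3}$$

**Proof:** Complementary slackness and $C(x^*)=B(y^*)$ give

$$L(x^*,y^*;z)=C(x^*)+\sum_{i=1}^\infty(z_i-b_i)'y_i^*=\sum_{i=1}^\infty z_i'y_i^*. \tag{4}$$

At $z=b$ this equals $B(y^*)=C(x^*)=v(b)$. Now let $x\in X_z$, and apply (1) to $(x,y^*)$ with $z$ in place of $b$. Its left side is nonnegative, so summing over the first $k$ periods yields

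$$t_k(x,y^*)\le\sum_{i=1}^k(c_i'x_i-z_i'y_i^*).$$

Letting $k\to\infty$ and using (3) and (4), we get $L(x^*,y^*;z)\le C(x)$. Take the infimum over $x\in X_z$. □

Condition (3) follows from assumption 3.1 when $z\ge b$, because then $X_z\subseteq X$. It holds for every $z$ when the matrices $A_{k+1,k}$ are eventually nonnegative.

Theorem 4.2 of [6] states the conclusion of theorem 4.1 without condition (3). Its proof, however, applies the inequality of assumption 3.1 to points of $X_z$, whereas the assumption concerns $X=X_b$. If the assumption is imposed for every right hand side, then (3) holds and theorem 4.1 gives the full conclusion. If it is imposed only at $b$, the conclusion can fail, even for an arbitrarily small change in one coordinate.

**Example 4.2** Minimize $-x_1$ over nonnegative scalars $x_i$ subject to

$$-x_1\ge0,\qquad \begin{pmatrix}-1\\ 1\end{pmatrix}x_{i-1}+\begin{pmatrix}1\\ -1\end{pmatrix}x_i\ge\begin{pmatrix}0\\ 0\end{pmatrix}\quad(i\ge2).$$

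The constraints for $i\ge2$ force $x$ to be constant. Hence $X=\{0\}$, and assumption 3.1 holds. Take $x^*=0$, $y_1^*=0$ and $y_i^*=(1,0)'$ for $i\ge2$. All slacks and boundary terms of this pair vanish, so it satisfies condition (i) of theorem 3.2.

Now let $z_1=-\varepsilon<0$ and $z_i=0$ for $i\ge2$. Then $X_z$ consists of the constant sequences with value in $[0,\varepsilon]$, and

$$v(z)=-\varepsilon<0=L(x^*,y^*;z).$$

Condition (3) fails at $x=(\varepsilon,\varepsilon,\ldots)$, where $t_k(x,y^*)=-\varepsilon$ for all $k\ge1$.

## 5 An application to production planning

In the production planning model of [6, section 5], $x_i=(P_i,I_i)'\ge0$ records production and closing inventory, with $I_0=0$. The objective is the discounted cost of production and storage, and the demands $d_i$ impose

$$I_{i-1}+P_i-I_i\ge d_i\qquad(i=1,2,\ldots).$$

If $w_i\ge0$ is the price of the $i$th constraint, then $t_k=w_{k+1}I_k\ge0$ whatever the demands. So assumption 3.1 holds, and so does condition (3) for every $z$.

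By theorem 3.2, a feasible plan $(P^*,I^*)$ and feasible prices $w^*$ are optimal with equal values exactly when they satisfy complementary slackness and the value $w_{k+1}^*I_k^*$ of the inventory carried forward tends to zero. For such a pair, theorem 4.1 gives

$$v(z)\ge v(d)+\sum_{i=1}^{\infty}w_i^*(z_i-d_i)$$

whenever the series has a limit in $[-\infty,+\infty]$. The support property for this model is therefore unaffected by example 4.2.

## References

[1] A. Ghate. Circumventing the Slater conundrum in countably infinite linear programs. *European Journal of Operational Research*, 246:708–720, 2015.

[2] R.C. Grinold and D.S.P. Hopkins. Duality overlap in infinite linear programs. *Journal of Mathematical Analysis and Applications*, 41:333–335, 1973.

[3] S. Lahiri. Infinite horizon linear programming with one-dimensional control variable. Preprint, engrXiv, doi:10.31224/6208, 2026.

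[4] T. Mitra. Duality theory in infinite horizon optimization models. In *Handbook on Optimal Growth 1*, chapter 3. Springer, Berlin, 2006.

[5] L. Rademacher, A. Toriello, and J.P. Vielma. On packing and covering polyhedra in infinite dimensions. *Operations Research Letters*, 44:225–230, 2016.

[6] H.E. Romeijn and R.L. Smith. Shadow prices in infinite dimensional linear programming. Technical Report 97-08, Department of Industrial and Operations Engineering, University of Michigan, 1997. Journal version: *Mathematics of Operations Research*, 23:239–256, 1998.

[7] H.E. Romeijn, R.L. Smith, and J.C. Bean. Duality in infinite dimensional linear programming. *Mathematical Programming*, 53:79–97, 1992.

[8] M.L. Weitzman. Duality theory for infinite horizon convex models. *Management Science*, 19:783–789, 1973.
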